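\documentclass[11pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bi}{\mathbf i}
\newcommand{\head}[1]{\medskip\noindent{\bfseries #1}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{\sffamily Spectral Splitting and Fisher Information\\
Applied to the Counting of Many Weak Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample size needed to find the exact number of Gaussian sources seen by a large array is studied when that number is proportional to the number of sensors. Each sensor feeds a known memoryless receiver, which may add non-Gaussian noise, quantize, or lose samples. The receiver must contain some Gaussian noise and treat the two quadratures alike. The signal eigenvalues are unknown points of a given interval, with a given limiting distribution. For weak sources a sharp threshold is obtained: it is the splitting condition of Silverstein and Combettes, with the noise power replaced by the reciprocal of the Fisher information. Above it, an entrywise nonlinearity followed by an eigenvalue count is exact with probability tending to one, provided the receiver responds to input power or the sensors receive equal powers. Below it, the error of every detector diverges along some sequence of arrays. At a fixed signal-to-noise ratio, upper and lower bounds are obtained for signals with equal powers and small correlations across sensors. These bounds need not coincide, but they show that, for additive noise of finite power, the original splitting condition is the detection threshold if and only if the noise is Gaussian.
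\end{abstract}

\section{Introduction}

An array of $p$ sensors records $n$ snapshots of the field of $q$ sources, and $q$ is to be found. Silverstein and Combettes \cite{SC} studied this problem with $p$, $q$, and $n$ all large and comparable. They gave a condition under which the limiting spectrum of the sample covariance matrix splits into a noise part and a signal part, and their simulations suggested that the signal part holds exactly $q$ eigenvalues. Exact separation was later proved by Bai and Silverstein \cite{BS}. The splitting condition describes one statistic, and it sees the noise only through its power. It does not say how many snapshots the problem itself requires, or how that number depends on the law of the noise.

Much is known when $q$ is bounded. In Gaussian noise, a source is visible in the spectrum only above a critical power \cite{BBP,NE}, below which no test is consistent \cite{OMH}. In other noise it pays to pass each entry through the score function, as in classical locally optimum detection \cite{Kas}. The role of the Fisher information in low rank matrix problems was pointed out by Lesieur, Krzakala, and Zdeborov\'a \cite{LKZ}. Perry, Wein, Bandeira, and Moitra \cite{PWBM} proved that it gives the detection threshold for a rank one perturbation of a Wigner matrix, and rectangular models are treated in \cite{JCL}. The lower bounds in this theory compare the data with pure noise. When $q$ is proportional to $p$, the hypotheses ``$q$ sources'' and ``$q+1$ sources'' are both far from pure noise, and each contains an unknown subspace with order $p^2$ parameters. We know of no published sharp threshold in this situation.

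This paper determines the threshold for weak Gaussian sources observed through a general memoryless receiver. Suppose, for example, that the signal covariance matrix has $q\approx y_1p$ nonzero eigenvalues, all known to lie in $[\ep_p,2\ep_p]$ and nearly all equal to $\ep_p$, where $\ep_p\to0$. Under the assumptions of Theorem~2, the critical sample size for finding $q$ exactly is
\begin{equation}\label{intro}
n\sim\frac{\big(y_1^{1/3}+(1-y_1)^{1/3}\big)^3}{J^2\ep_p^2}\;p,
\end{equation}
where $J$ is the Fisher information of the receiver. In additive noise of power $\sigma^2$, this is smaller than what the splitting condition asks for by the factor $(\sigma^2J)^2$. The lower bound applies to all detectors and is the main part of the work. When $n$ is comparable to $p$ we obtain two bounds, which agree for Gaussian noise and show that every other additive noise in our class allows exact counting before the spectrum splits.

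Section~\ref{sec:2} contains two results on spectra of matrices. Section~\ref{sec:3} states the detection theorems, Section~\ref{sec:4} evaluates the threshold for several receivers, and Section~\ref{sec:5} concludes. The proofs are collected in the Appendix (Section~\ref{sec:6}).

\section{Spectral Theory}\label{sec:2}

Limits are taken as $p\to\infty$, and ``with high probability'' means with probability tending to one. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the $L^r(\PP)$ norm is $\|\cdot\|_r$, and $\partial,\bar\partial$ are the Wirtinger derivatives. The circular complex Gaussian law with covariance $T$ is ${\mathcal N}(0,T)$.

Fix $0<b_1<b_2$ and a distribution function (d.f.) $H$ which is supported by $\{0\}\cup[b_1,b_2]$ and has mass $1-y_1>0$ at the origin. Fix signal levels $\ep_p>0$ and sample sizes $n=n(p)$ such that
\begin{equation}
\ep_p\to\ep\in[0,+\infty[\qquad\text{and}\qquad n\ep_p^2/p\to\nu\in\,]0,+\infty[.
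\end{equation}
A sequence of $p\times p$ nonnegative definite matrices $T=T_p$ is \emph{admissible} if the eigenvalues $t_1,\ldots,t_p$ of $T/\ep_p$ lie in $\{0\}\cup[b_1,b_2]$ and their empirical d.f. converges weakly to $H$. The rank of $T$ is denoted by $q$. Note that $H$ determines $q$ only to within $o(p)$. For $\tau>0$ let
\begin{equation}
g(\tau,u)=\int\Big(\frac{\tau+\ep t}{t-u}\Big)^2dH(t),\qquad
\nu^*(\tau)=\inf_{0<u<b_1}g(\tau,u).
\end{equation}
The function $\nu^*$ is continuous and strictly increasing. When $\ep>0$, the splitting condition of \cite{SC} for noise of power $\sigma^2$ is $\nu>\nu^*(\sigma^2)$.

\head{Theorem 1.} Let $T$ be admissible, and let $\tau>0$ and $u\in\,]0,b_1[$ satisfy $g(\tau,u)<\nu$. Let $Y_1,\ldots,Y_n$ be i.i.d. in $\CC^p$, with $R=\EE Y_1Y_1^*$ and $\|R-T-\tau I\|\to0$. Suppose that, for every $r\geq1$ and every Hermitian $A$,
\begin{equation}\label{quad}
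\|Y_1^*AY_1-\EE Y_1^*AY_1\|_r\leq C_r\|A\|_F,
\end{equation}
with $C_r$ independent of $p$. Set
\begin{equation}\label{xp}
M=\frac1n\sum_{j=1}^nY_jY_j^*-R+T+\tau I,\qquad
x_p=(\tau+\ep_pu)\Big(1-\frac{p}{n\ep_p}\int\frac{\tau+\ep_pt}{t-u}\,dH(t)\Big).
\end{equation}
Then there is a $c>0$ such that, with high probability, $M$ has $q$ eigenvalues above $x_p+c\ep_p$ and $p-q$ eigenvalues below $x_p-c\ep_p$.

\medskip
For $\ep>0$ this is essentially known \cite{BS,FMPW,WWF}. We also need it for $\ep=0$, where $n/p$ diverges at an arbitrary rate and the gap shrinks. A single short proof covers both cases. It combines rank one updates, as used for extreme eigenvalues in \cite{CT,SV}, with the method of characteristics \cite{SW}.

The second result is deterministic. Let $\Phi$ be holomorphic on a neighborhood in $\CC^{p\times p}$ of the nonnegative definite matrices, and let $\partial_{ii'}$ denote differentiation in the entry $(i,i')$. For $t\in[0,+\infty[^p$ and a tuple $\bi=(i_1,\ldots,i_k)$ of distinct indices, put
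\begin{equation}
\Phi[\bi]=\partial_{i_1i_2}\partial_{i_2i_3}\cdots\partial_{i_ki_1}\Phi(\diag t).
\end{equation}
In particular, $\Phi[i]$ is the derivative of $\Phi(\diag t)$ in $t_i$.

\head{Proposition 1.} Suppose that $\Phi(UAU^*)=\Phi(A)$ for $U$ unitary and $A$ nonnegative definite. If the $t_i$ are distinct, then $\Phi[\bi]$ is the divided difference
\begin{equation}\label{dd}
\Phi[\bi]=\sum_{l=1}^k\frac{\Phi[i_l]}{\prod_{l'\neq l}(t_{i_l}-t_{i_{l'}})}.
\end{equation}

The case $k=2$ is part of the known formula for the Hessian of a spectral function \cite{LS}. By \eqref{dd}, bounds on high derivatives of $\Phi$ force $\Phi[i]$ to depend very smoothly on $t_i$.

\section{Application to Source Counting}\label{sec:3}

\subsection{The Model and the Assumptions}

The signal vectors $S_1,\ldots,S_n$ are i.i.d. ${\mathcal N}(0,T)$, where $T$ is admissible and otherwise unknown. Its rank $q$ is the number of sources. At sensor $a$ and snapshot $j$, the input $S_{aj}$ passes through a receiver with output $X_{aj}\in\CC$. Given the inputs, the outputs are independent, and the law of each depends only on its own input. All receivers have the same known law, subject to the following.

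\begin{description}
\item[(A1)] The output for input $s$ is distributed as ${\mathsf Q}(s+\sqrt\delta Z,\omega)$, where $\delta>0$, $Z$ is ${\mathcal N}(0,1)$, $\omega$ is an independent random element, and ${\mathsf Q}$ is measurable.
\item[(A2)] The output for input $\imath s$ is distributed as $\imath$ times the output for input $s$.
\end{description}

Thus some thermal noise is present, however little. No moments are assumed. Write $\EE_s$ for expectation with input $s$. By (A1), for bounded $\varphi$ the function $s\mapsto\EE_s\varphi(X)$ has bounded derivatives of all orders, and $\bar\partial\,\EE_s\varphi=\EE_s\varphi\ell_s$, where $\ell_s(X)=\EE_s[Z|X]/\sqrt\delta$ is the score. Let
\begin{equation}
J(s)=\EE_s|\ell_s|^2+|\EE_s\ell_s^2|,\qquad J=J(0),\qquad \bar J=\sup_sJ(s).
\end{equation}
Here $J(s)$ is the largest eigenvalue of the Gram matrix of $(\ell_s,\bar\ell_s)$, so $\bar J\leq1/\delta$. By (A2), $\ell_0(\imath X)=\imath\ell_0(X)$ almost surely. Hence $J=\EE_0|\ell_0|^2$ is the Fisher information at zero input. We assume $J>0$. The next assumption, that the receiver responds to input power, is used only where it is named.

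\begin{description}
\item[(A3)] There is a bounded real $\chi$ with $\EE_0\chi=0$ and $\partial\bar\partial\,\EE_s\chi|_{s=0}=1$.
\end{description}

By \emph{additive noise} we mean $X=s+N$, with $N=\sqrt\delta Z+\omega$ and $\imath\omega$ distributed as $\omega$. Then $\bar J=J$, and (A3) holds with $\chi$ an affine function of $\cos(\lambda\operatorname{Re}x)$ for small $\lambda$. For Gaussian noise of power $\sigma^2$, $J=1/\sigma^2$.

Let $v_p=\ep_p\int t\,dH(t)$ and let $v=\lim v_p$, the limiting signal power per sensor. An admissible sequence is \emph{balanced} if $\max_a|T_{aa}-v_p|=o(\ep_p)$. It is \emph{diffuse} if, in addition, $\max_{a\neq a'}|T_{aa'}|=o(\ep_p)$. Uncorrelated far-field sources and sensors of unit gain give balanced sequences, and uniformly random eigenvectors give diffuse ones.

A \emph{detector} $\widehat q$ is any function of the data, possibly randomized. It may depend on the receiver, $H$, $b_1$, $b_2$, and $\ep_p$. It is \emph{exact} on a class of sequences if $\PP(\widehat q=q)\to1$ along each of them.

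\subsection{General Analysis}

Let $\psi:\CC\to\CC$ be bounded and measurable, with $\psi(\imath x)=\imath\psi(x)$. Let $f(s)$ and $d(s)$ be the mean and the variance of $\psi(X)$ for input $s$, and let $\zeta$ be ${\mathcal N}(0,v)$. We call $\psi$ a \emph{limiter} if it has unit gain, that is, $\EE\,\partial f(\zeta)=1$. As in Bussgang's decomposition \cite{Bus}, the remaining output power acts as noise. We set
\begin{equation}
\tau_\psi=\EE\,\EE_\zeta|\psi(X)|^2-v,\qquad \tau_v=\inf_\psi\tau_\psi .
\end{equation}

\head{Proposition 2.}
\begin{enumerate}
\item $\tau_0=1/J$. For $v>0$, $1/\tau_v=1/e_v-1/v$, where $e_v$ is the minimum mean square error in estimating the input $\zeta$ from the output. In all cases $\delta\leq\tau_v\leq+\infty$.
\item For additive noise of power $\sigma^2<+\infty$, we have $\tau_v\leq\sigma^2$, with equality if and only if the noise is Gaussian.
\end{enumerate}

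Suppose that $\nu>\nu^*(\tau_v)$. Choose a limiter $\psi$ and a $u\in\,]0,b_1[$ with $g(\tau_\psi,u)<\nu$, apply $\psi$ to every entry of the snapshots $X_j$, and form
\begin{equation}\label{det}
\widehat R_\psi=\frac1n\sum_{j=1}^n\psi(X_j)\psi(X_j)^*-\partial\bar\partial d(0)\,D .
\end{equation}
The diagonal matrix $D$ is $0$ if $v>0$ and $v_pI$ if $v=0$. When $\ep=0$ and (A3) holds, we take instead $D_{aa}=n^{-1}\sum_j\chi(X_{aj})$. The \emph{limiter detector} counts the eigenvalues of $\widehat R_\psi$ above the point $x_p$ of \eqref{xp}, with $\tau=\tau_\psi$.

\head{Theorem 2.} Assume (A1), (A2), and $J>0$. Let $\ep=0$, and put
\begin{equation}\label{nuc}
\nu_c=\nu^*(1/J)=\frac1{J^2}\inf_{0<u<b_1}\int\frac{dH(t)}{(t-u)^2}.
\end{equation}
\begin{enumerate}
\item If $\nu>\nu_c$, the limiter detector is exact on balanced sequences. Under (A3) it is exact on all admissible sequences.
\item If $\nu<\nu_c$, then for every detector there is a diffuse sequence along which $|\widehat q-q|\to+\infty$ in probability.
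\end{enumerate}

So the receiver affects the critical sample size through one number only. No rate is imposed on $\ep_p\to0$ and, under (A3), nothing is assumed about the geometry of the array or the correlations between the sources. The next theorem concerns sample sizes comparable to $p$.

\head{Theorem 3.} Assume (A1), (A2), and $J>0$. Let $\ep>0$.
\begin{enumerate}
\item If $\tau_v<+\infty$ and $\nu>\nu^*(\tau_v)$, the limiter detector is exact on diffuse sequences.
\item If $\nu<\nu^*(1/\bar J)$, then for every detector there is a diffuse sequence along which $|\widehat q-q|\to+\infty$ in probability.
\end{enumerate}

The reason for the lower bounds is as follows. Give $T$ uniformly random eigenvectors, and let $\Phi$ be the power function of a test. An inequality of Bhattacharyya type \cite{Bha} bounds the derivatives $\Phi[\bi]$. Because the eigenvectors are spread over the sensors, almost all the differentiations fall on different receivers, and only the Fisher information matters. (Sums over cycles also govern the likelihood ratio in the bounded rank case \cite{BM}.) Proposition~1 turns these bounds into the convergence of a Newton series for $t_i\mapsto\Phi[i]$ near every point $u$ at which $g>\nu$. If splitting fails, such points connect the noise eigenvalue $0$ with the signal eigenvalues. By analytic continuation, the effect of adding a source can then be canceled by small changes in other signal eigenvalues.

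\subsection{Specific Cases}

Consider additive noise of power $\sigma^2<+\infty$, with $\ep>0$. If the noise is Gaussian, the two bounds of Theorem~3 both equal $\nu^*(\sigma^2)$. Otherwise Proposition~2 shows that the interval
\begin{equation}
\nu^*(\tau_v)<\nu<\nu^*(\sigma^2)
\end{equation}
is not empty. In it the splitting condition fails, and yet the sources can be counted exactly. Hence \emph{splitting is the threshold for exact counting on diffuse sequences if and only if the noise is Gaussian}.

For additive noise the two bounds also agree when $y_1=0$, since then $v=0$. Their common value is $1/(Jb_1)^2$. This is the analogue of the rank one threshold of \cite{PWBM}, here for any $q=o(p)$.

Finally, let $\ep=0$ and let $H$ have mass $y_1$ at $b_1$. Minimizing $(1-y_1)/u^2+y_1/(b_1-u)^2$ gives
\begin{equation}\label{two}
\nu_c=\frac{\big(y_1^{1/3}+(1-y_1)^{1/3}\big)^3}{J^2b_1^2},
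\end{equation}
which is \eqref{intro}.

\section{Numerical Values}\label{sec:4}

Table~1 evaluates \eqref{two} for four receivers with thermal noise of power $\delta$. The entries come from the formula and not from simulation. The one-bit receiver keeps the signs of the two quadratures. It does not satisfy (A3), so its row applies to balanced sequences. Its cost, a factor $\pi^2/4$, is the one known for the measurement of a single small correlation \cite{VM}. In the last row each sample is hit, with probability $0.1$, by a Gaussian impulse, and the limit of large impulse power is shown. There the critical sample size stays bounded, whereas the one required by the splitting condition diverges.

\begin{center}
{\bfseries Table 1. Critical values of $(n/p)(\ep_pb_1/\delta)^2$.}\\[2mm]
\begin{tabular}{|l||c|c|c|c|}\hline
Receiver&$\delta J$&$y_1=0.1$&$y_1=0.5$&$y_1=0.7$\\ \hline\hline
Linear&$1$&2.92&4.00&3.78\\
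One-bit&$2/\pi$&7.21&9.87&9.32\\
Half of the samples lost&$1/2$&11.69&16.00&15.11\\
Strong impulses&$0.9$&3.61&4.94&4.66\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:5}

For weak Gaussian sources, and under the assumptions of Theorem~2, the splitting condition gives the sample size needed for exact counting once the noise power is replaced by $1/J$. One nonlinearity and one eigenvalue computation attain it, and no other processing does better.

The exact threshold for non-Gaussian receivers with $\ep>0$ and $y_1>0$ is not determined here; Theorem~3 only brackets it. We have not treated non-Gaussian sources or an unknown receiver. The lower bounds use the fact that the signal eigenvalues may vary in an interval, although that interval may be arbitrarily short.

\section{Appendix: Proofs}\label{sec:6}

Constants $C$ do not depend on $p$. Put $\rho=\sqrt{p/n}$. It is bounded, and $\rho\sim\ep_p/\sqrt\nu$. Three standard inequalities will be used, for $r\geq2$.
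\begin{itemize}
\item If $\xi$ has independent, centered, uniformly bounded entries, then $\|\xi^*A\xi-\EE\xi^*A\xi\|_r\leq C_r\|A\|_F$ and $\|\xi^*w\|_r\leq C_r|w|$ (Hanson--Wright \cite{RV} and Hoeffding).
\item If $S$ is ${\mathcal N}(0,T)$, then $\|F(S)-\EE F(S)\|_r\leq C_r\|T\|^{1/2}\|\,|\nabla F(S)|\,\|_r$ (Poincar\'e inequality \cite{Pis}).
\item A polynomial $F$ of degree $k$ in Gaussian variables satisfies $\|F\|_r\leq(r-1)^{k/2}\|F\|_2$ (hypercontractivity \cite{Jan}).
\end{itemize}

\head{Lemma 1.} Let $W_1,\ldots,W_n$ be i.i.d., satisfy \eqref{quad}, and have $\EE W_1W_1^*=I$. Let $\widehat W=n^{-1}\sum_jW_jW_j^*$. Suppose that a deterministic Hermitian $A$ and a number $\beta$ satisfy, for a constant $K$,
\begin{equation}
\|A^{-1}\|\leq K,\qquad0<\beta\leq K,\qquad
\frac1\beta=1+\frac\rho p\tr A^{-1},\qquad\frac{\beta^2}p\tr A^{-2}\leq1-\frac1K .
\end{equation}
Then, for every $\eta>0$, with high probability there is a $\theta\in[-\eta,\eta]$ such that $A+\rho^{-1}(\widehat W-\beta I)+\theta I$ has the same inertia as $A$.

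\head{Proof.} Let $h=(np)^{-1/2}=\rho/p$. We construct matrices $A_0=A,A_1,\ldots$, all of the same inertia. At step $k$ write $G=A_k^{-1}$, $m_l=m_l(k)=p^{-1}\tr G^l$, and $\mu_l=p^{-1}\tr|G|^l$. The construction stops at $k=n$, or as soon as one of the conditions
\begin{equation}\label{stop}
|m_1(k)-m_1(0)|\leq\eta,\qquad m_2(k)\leq2K(K^2+1),\qquad m_8(k)\leq p
\end{equation}
fails. Under \eqref{stop}, $\|G\|\leq p^{1/4}$ and, for small $\eta$, the number $\beta_k=1/(1+\rho m_1)$ satisfies $|\beta_k-\beta|\leq C\rho\eta$, with $C$ independent of $\eta$.

Let $F=(A_k-h\beta_kI)^{-1}$. Since $h\|G\|\to0$, $F$ has the inertia of $G$, and $F^l=G^l+lh\beta_kG^{l+1}+O(h^2|G|^{l+2})$. Let $W=W_{k+1}$ and $Q_l=hW^*F^lW$. If $1+Q_1\geq1/(2\beta_k)$, put $A_{k+1}=F^{-1}+hWW^*$ and $\gamma=1/(1+Q_1)$. The inertia is unchanged, because $\det(F^{-1}+shWW^*)=(1+sQ_1)\det F^{-1}\neq0$ for $0\leq s\leq1$. Otherwise discard $W$, and put $A_{k+1}=F^{-1}$ and $\gamma=0$. In both cases $A_{k+1}^{-1}=F-\gamma hFWW^*F$. Expanding the $l$-th power,
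\begin{equation}\label{inc}
m_l(k+1)-m_l(k)=\frac lp\big(\beta_k\rho m_{l+1}-\gamma Q_{l+1}\big)+\frac{E_l}p+O(h^2\mu_{l+2}).
\end{equation}
Here $E_1=0$, $E_2=\gamma^2Q_2^2$, and in general $E_l$ is a sum of at most $2^l$ terms $(-\gamma)^sQ_{l_1}\cdots Q_{l_s}$ with $s\geq2$, $l_i\geq2$, and $\sum l_i=l+s$.

Conditionally on the past, \eqref{quad} and \eqref{stop} give
\begin{equation}
\|Q_l\|_r\leq C\rho\mu_l,\qquad\|Q_l-\rho m_l\|_r\leq Cn^{-1/2}p^{(l-1)/4},\qquad
\EE Q_l=\rho m_l+O(\mu_{l+1}/n).
\end{equation}
Thus $W$ is discarded with probability $O(n^{-2})$. Also $|\gamma-\beta_k|\leq C|Q_1-\rho m_1|$, so $\|\gamma-\beta_k\|_r\leq Cn^{-1/2}$. The conditional mean of \eqref{inc} is therefore
\begin{equation}\label{mean}
\frac{\EE E_l}p+O\Big(\frac{\mu_{l+1}}{n\sqrt p}+\frac{\mu_{l+2}}{np}\Big)=\frac{\EE E_l}p+O\Big(\frac{\mu_l}{np^{1/4}}\Big).
\end{equation}

Take first $l=8$. H\"older's inequality and the bound on $m_2$ give $\mu_{l_i}\leq Cm_8^{(l_i-2)/6}$, and $\sum(l_i-2)\leq6$. Hence $\EE|E_8|\leq C\rho^2(1+m_8)$, and \eqref{mean} is at most $C(1+m_8)/n$. So $m_8$ has bounded expectation at the stopping time, and the third condition in \eqref{stop} holds there with high probability.

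For $l=1$ and $l=2$, \eqref{mean} equals $o(1/n)$ and $\beta_k^2m_2^2/n+o(1/n)$, respectively. In both cases \eqref{inc} has conditional $L^2$ norm $O(h)$, and $nh^2=1/p$. By Doob's inequality, with high probability, for all $k$ up to and including the stopping time,
\begin{equation}
|m_1(k)-m_1(0)|\leq\eta,\qquad m_2(k)\leq a+\frac{\beta'^2}n\sum_{i<k}m_2(i)^2,
\end{equation}
where $a=m_2(0)+\eta$ and $\beta'=\beta+C\eta$. For small $\eta$, $\beta'^2a\leq1-1/(2K)$. Comparison with $z'=\beta'^2z^2$ gives $m_2(k)\leq a/(1-\beta'^2ak/n)\leq2K(K^2+1)$.

Consequently, with high probability, the construction reaches $k=n$ and discards nothing. Then $A_n=A+\rho^{-1}(\widehat W-\beta I)+\theta I$, with $|\theta|=h|\sum_k(\beta-\beta_k)|\leq C\eta$. Since $\eta$ is arbitrary, the lemma follows.

\head{Proof of Theorem 1.} Let $W_j=R^{-1/2}Y_j$ and $R_0=T+\tau I$. Lemma~1, with $A=\pm KI$ and $K$ large, shows that $\|\widehat W-I\|\leq C\rho$ with high probability. Since $M=R_0+R^{1/2}(\widehat W-I)R^{1/2}$, it differs by $o(\ep_p)$ from $M_0=R_0^{1/2}\widehat WR_0^{1/2}$.

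Let $r_i=\tau+\ep_pt_i$. For $u'$ in a small fixed neighborhood of $u$ put
\begin{equation}
w=\tau+\ep_pu',\qquad k_i=\frac{r_i}{r_i-w},\qquad\beta=1-\frac1n\sum_ik_i,\qquad A=\frac\beta\rho(I-wR_0^{-1}).
\end{equation}
We have $n^{-1}\sum k_i^2\to g(\tau,u')/\nu<1$. Each $k_i$ is negative or exceeds $1$, so $k_i\leq k_i^2$ and $\beta$ is bounded below by a positive constant. Also $k_i=O(1/\rho)$, so $\beta$ is bounded. The eigenvalues of $A^{-1}$ are $\rho k_i/\beta$. Thus the hypotheses of Lemma~1 hold, and $A$ has $q$ positive eigenvalues.

The matrix in the conclusion of the lemma is congruent to $M_0-\beta wI+\theta\rho R_0$. Hence, with high probability, at most $q$ eigenvalues of $M_0$ exceed $\beta w+C\eta\ep_p$ and at least $q$ exceed $\beta w-C\eta\ep_p$. Now $d(\beta w)/dw=1-n^{-1}\sum k_i^2$ is bounded below by a positive constant, and $\beta w=x_p+o(\ep_p)$ at $u'=u$. It remains to use the first count at some $u'<u$, the second at some $u'>u$, and a small $\eta$.

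\head{Proof of Proposition 1.} By continuity we may take all $t_i>0$. Near $\diag t$ the eigenvalues $\lambda(A)$ are holomorphic in $A$. The identity $\Phi(A)=\Phi(\diag\lambda(A))$ holds there for Hermitian $A$, and hence for all $A$. Add $e_1,\ldots,e_k$ to the entries $(i_1,i_2),\ldots,(i_k,i_1)$ of $\diag t$. The eigenvalues that move are the roots of $\prod_l(z-t_{i_l})=e$, where $e=e_1\cdots e_k$. They are $t_{i_l}+e/\prod_{l'\neq l}(t_{i_l}-t_{i_{l'}})+O(e^2)$, and the coefficient of $e$ in $\Phi$ gives \eqref{dd}.

\head{Proof of Proposition 2.} Let $X$ be the output for input $\zeta$. Let $\ell=\ell_0$ if $v=0$, and $\ell=\EE[\zeta|X]/v$ otherwise. By Gaussian integration by parts, unit gain means $\EE\psi\bar\ell=1$. Among square integrable $\psi$ with this property, the minimum of $\EE|\psi|^2$ is $1/\EE|\ell|^2$, attained only at $\ell/\EE|\ell|^2$. By (A2), $\ell$ has a version with $\ell(\imath x)=\imath\ell(x)$. Truncating its modulus and renormalizing gives limiters that approach the minimum. (If $\ell=0$ there is no limiter and $\tau_v=+\infty$.) Since $\EE|\ell|^2$ is $J$ or $(v-e_v)/v^2$, the formulas in (i) follow. The bound $\tau_v\geq\delta$ comes from $J\leq1/\delta$ and $e_v\geq v\delta/(v+\delta)$.

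In (ii), the function $\psi(x)=x$ has unit gain and $\EE|\psi|^2=v+\sigma^2$. So $\tau_v\leq\sigma^2$, with equality exactly when $\ell(x)$ is a positive multiple of $x$. For additive noise, $-\ell$ is the $\bar\partial$ derivative of the logarithm of the density of $X$. Equality therefore means that $X=\zeta+N$, and hence $N$, is Gaussian.

\head{Proof of Theorems 2(i) and 3(i).} We apply Theorem~1 to $Y_j=\psi(X_j)$ and $\tau=\tau_\psi$, dropping the index $j$. By (A2), $f(\imath s)=\imath f(s)$. In particular $f$ is odd and $\EE f(S_a)=0$.

Write $Y=f(S)+\xi$, with $f$ acting entrywise. Given $S$, the entries of $\xi$ are independent, centered, and bounded. So the conditional $L^r$ norm of $Y^*AY-\EE[Y^*AY|S]$ is at most $C(\|A\|_F+|Af(S)|)$. The same quantity bounds the gradient of
\begin{equation}
\EE[Y^*AY|S]=f(S)^*Af(S)+\sum_aA_{aa}d(S_a).
\end{equation}
The Poincar\'e inequality for each entry of $Af(S)$, with Minkowski's inequality, gives $\|\,|Af(S)|\,\|_r\leq C\|A\|_F$. One more use of the Poincar\'e inequality proves \eqref{quad}. It remains to compute
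\begin{equation}
R=\EE f(S)f(S)^*+\diag\big(\EE d(S_a)\big).
\end{equation}

Let $v=0$. In each case considered, $\max_aT_{aa}\to0$. Unit gain and symmetry give $\partial f(0)=1$ and $\bar\partial f(0)=0$, so $e(s)=f(s)-s$ satisfies $|\nabla e(s)|\leq C|s|$. By the Poincar\'e inequality, $\|\EE e(S)e(S)^*\|\leq C\|T\|\max_aT_{aa}=o(\ep_p)$. By the Cauchy--Schwarz inequality, $\EE f(S)f(S)^*=T+o(\ep_p)$ in norm. Furthermore,
\begin{equation}
\EE d(S_a)=\tau_\psi+\partial\bar\partial d(0)\,T_{aa}+O(T_{aa}^2).
\end{equation}
Thus $\|R-T-\tau_\psi I\|\to0$, and $\widehat R_\psi=M+o(\ep_p)$ whenever $\max_a|D_{aa}-T_{aa}|=o(\ep_p)$. For balanced sequences and $D=v_pI$ this holds by definition. If $\ep=0$ and (A3) holds, then $\EE\chi(X_a)=T_{aa}+O(\ep_p^2)$. By Hoeffding's inequality the sampling errors are, with high probability, all $O(\sqrt{\log p/n})=o(\ep_p)$.

Let $v>0$ and let $T$ be diffuse. By symmetry, the Hermite expansion of $f(S_a)$ consists of $\gamma_aS_a$ and terms of order at least three. Here $\gamma_a=\EE\partial f(S_a)\to1$ and $R_{aa}\to v+\tau_\psi$, uniformly in $a$. For $a\neq a'$, Mehler's formula gives $|R_{aa'}-\gamma_a\bar\gamma_{a'}T_{aa'}|\leq C|T_{aa'}|^3$. The row sums of these errors are at most $C\|T\|^2\max_{a\neq a'}|T_{aa'}|\to0$. Hence $\|R-T-\tau_\psi I\|\to0$ and $\widehat R_\psi=M+o(1)$. In both cases Theorem~1 completes the proof.

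\medskip
We turn to the lower bounds. Let $\tau_*=1/J$ if $\ep=0$, and $\tau_*=1/\bar J$ if $\ep>0$. A \emph{test} is a measurable function $\phi$ of the data with values in $[0,1]$. Let $U$ be a Haar distributed unitary matrix with columns $u_i$, and let $\Phi(A)$ be the expectation of $\phi$ when $T=\ep_pUAU^*$. By (A1), $\Phi$ is the integral of a bounded function against Gaussian densities with covariance $T+\delta I$. It therefore extends holomorphically, and Proposition~1 applies to it.

\head{Lemma 2.} Let $0<\tau<\tau_*$. There is a $C$ such that, for all large $p$, every test, every $t\in[0,b_2]^p$, every $k\leq(\log p)^3$, and all complex $c_\bi$ indexed by $k$-tuples of distinct indices,
\begin{equation}\label{key}
\Big|\sum_\bi c_\bi\Phi[\bi]\Big|^2\leq C\sum_\bi|c_\bi|^2\prod_{l=1}^k\varpi_{i_l},\qquad
\varpi_i=\frac{n\ep_p^2}{(\tau+\ep_pt_i)^2}.
\end{equation}

\head{Proof.} \emph{Step 1: a differential operator.} Fix $U$, and let $T=\ep_pU(\diag t)U^*$, $r_i=\tau_*+\ep_pt_i$, and $\Gamma=[\,T^{1/2}\;\;\sqrt{\tau_*}I\,]$. The vectors $w_i=r_i^{-1/2}\Gamma^*u_i$ are orthonormal in $\CC^{2p}$ and satisfy $\Gamma w_i=r_i^{1/2}u_i$. Their entries obey $|w_i(a)|^2\leq\mu$, where $\mu=\max_{a,i}|U_{ai}|^2$.

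For $\xi\in\CC^{2p\times n}$, let $\Psi(\xi)$ be the expectation of $\phi$ when the matrix of inputs is $\Gamma\xi$. The actual inputs $S$ correspond to $\xi=(V,0)$, where the upper block $V$ has i.i.d. ${\mathcal N}(0,1)$ entries. By the heat equation, differentiating a Gaussian expectation in $T_{aa'}$ amounts to applying $\sum_j\partial_{aj}\bar\partial_{a'j}$ to the integrand. With $\tilde c_\bi=c_\bi\prod_l(\ep_p/r_{i_l})$ and $i_{k+1}=i_1$, the chain rule gives
\begin{equation}
\sum_\bi c_\bi\Phi[\bi]=\EE_U\Delta,\qquad\Delta=\EE_V\big[P(\partial,\bar\partial)\Psi(V,0)\big],
\end{equation}
where
\begin{equation}\label{P}
P(z,z')=\sum_{\mathbf a,\mathbf a',\mathbf j}B(\mathbf a,\mathbf a')\prod_{l=1}^kz_{a_lj_l}z'_{a'_lj_l},\qquad
B(\mathbf a,\mathbf a')=\sum_\bi\tilde c_\bi\prod_{l=1}^kw_{i_l}(a_l)\overline{w_{i_{l+1}}(a'_l)}.
\end{equation}
Let $P_\alpha$ be the coefficient of the monomial with multi-index $\alpha$. Its degree at the \emph{site} $(a,j)$ is its joint degree in $z_{aj}$ and $z'_{aj}$. Let $N(\alpha)$ be the sum of those site degrees that are at least $2$.

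\emph{Step 2: the receivers.} Fix $\eta\in\,]0,1[$ and let $\Lambda=(1+1/\eta)\tau_*/\delta$, so that $\Lambda>2$. We show that, for large $p$,
\begin{equation}\label{s2}
|\Delta|^2\leq(1+\eta)^{7k}\sum_\alpha\alpha!\,|P_\alpha|^2\Lambda^{N(\alpha)}.
\end{equation}
The Hermite polynomials ${\mathsf H}_{ll'}(z)=(-1)^{l+l'}e^{|z|^2}\partial^l\bar\partial^{l'}e^{-|z|^2}$ are orthogonal for ${\mathcal N}(0,1)$, with squared norms $l!\,l'!$. For one receiver, (A1) gives
\begin{equation}
\tau_*^{(l+l')/2}\partial^l\bar\partial^{l'}\EE_s\varphi=\EE_s\varphi\,{\mathsf h}_{ll'},\qquad
{\mathsf h}_{ll'}=(\tau_*/\delta)^{(l+l')/2}\,\EE_s[{\mathsf H}_{ll'}(Z)|X].
\end{equation}
We have ${\mathsf h}_{00}=1$, the other ${\mathsf h}_{ll'}$ are centered, and those of order one are $\sqrt{\tau_*}\,\bar\ell_s$ and $\sqrt{\tau_*}\,\ell_s$. Use $|x+y|^2\leq(1+\eta)|x|^2+(1+1/\eta)|y|^2$ to separate order one from the higher orders, and Jensen's inequality for the latter. This yields
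\begin{equation}\label{gram}
\EE_s\Big|\sum x_{ll'}{\mathsf h}_{ll'}\Big|^2\leq|x_{00}|^2+(1+\eta)\tau_*J(s)\sum_{l+l'=1}|x_{ll'}|^2+\sum_{l+l'\geq2}l!\,l'!\,\Lambda^{l+l'}|x_{ll'}|^2 .
\end{equation}

Next, $\tau_*J(s)\leq(1+\eta)e^{\lambda|s|^2}$ for a constant $\lambda$ such that $\lambda\|T\|\to0$. If $\ep>0$, take $\lambda=0$. If $\ep=0$, it suffices that $J(s)$ is bounded and continuous. To check continuity, let $L_s$ be the density of ${\mathcal N}(s,\delta)$ relative to ${\mathcal N}(0,\delta)$. Then $\EE_s|\ell_s|^2$ is the $\EE_0$-expectation of $|\EE_0[\bar\partial L_s|X]|^2/\EE_0[L_s|X]$. This is continuous in $s$, and locally dominated by the integrable variable $\EE_0[\sup_s|\bar\partial L_s|^2/L_s\,|X]$. The same applies to $\EE_s\ell_s^2$.

Split $\alpha=(\gamma,\theta)$ according to the upper and lower blocks of $\xi$. Integration by parts in $V$ gives
\begin{equation}
\Delta=\EE\Big[\phi\sum_\theta F_\theta(V)\,{\mathsf h}_\theta\Big],\qquad F_\theta=\sum_\gamma P_{\gamma\theta}{\mathsf H}_\gamma,
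\end{equation}
where ${\mathsf H}_\gamma$ and ${\mathsf h}_\theta$ are products over sites. Given $V$ the receivers are independent. The Gram matrix of the ${\mathsf h}_\theta$ is thus a tensor product, and the bounds \eqref{gram} multiply:
\begin{equation}
|\Delta|^2\leq(1+\eta)^{4k}\sum_\theta\theta!\,\Lambda^{N(\theta)}\,\EE\big[|F_\theta|^2e^{\lambda\Sigma_\theta}\big].
\end{equation}
Here $\Sigma_\theta$ is the sum of $|S_{aj}|^2$ over the at most $2k$ sites of $\theta$. Apply H\"older's inequality with exponents $1+\eta/2$ and $r=1+2/\eta$. By hypercontractivity, $\|F_\theta\|_{2+\eta}^2\leq(1+\eta)^{2k}\sum_\gamma\gamma!|P_{\gamma\theta}|^2$. For large $p$, $\EE e^{r\lambda\Sigma_\theta}\leq(1-r\lambda\|T\|)^{-2k}\leq(1+\eta)^k$. This proves \eqref{s2}.

\emph{Step 3: the sum without weights.} Let $|\tilde c|^2=\sum|\tilde c_\bi|^2$. We claim that
\begin{equation}\label{s3}
\sum_\alpha\alpha!\,|P_\alpha|^2\leq k\,n(n+1)\cdots(n+k-1)\,|\tilde c|^2\leq2k\,n^k|\tilde c|^2 .
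\end{equation}
The left side is a squared norm (the Fischer norm) which is invariant under unitary changes of variables. So we may take the $w_i$ to be coordinate vectors. A tuple $\bi$ defines a cyclic permutation $\pi$ of its set of indices, and each $\pi$ comes from $k$ tuples. The polynomial multiplying $\tilde c_\bi$ is $\prod_i\sum_jz_{ij}z'_{\pi(i)j}$, a sum of $n^k$ distinct squarefree monomials. Two such polynomials share no monomial if their index sets differ. Otherwise they share $n^m$, where $m$ is the number of cycles of $\pi^{-1}\pi'$. Their Gram matrix thus has row sums at most $n(n+1)\cdots(n+k-1)$, which gives \eqref{s3}.

\emph{Step 4: repeated sites.} Define $\vartheta\in\,]0,1[$ by $\Lambda^\vartheta=1+\eta$. If $k<48/\vartheta$, the weights $\Lambda^{N(\alpha)}$ are bounded by a constant. Let $k\geq48/\vartheta$. Monomials with $N(\alpha)\leq\vartheta k$ have weight at most $(1+\eta)^k$. Call the others \emph{crowded}. A monomial comes from at most $k!^2$ triples $(\mathbf a,\mathbf a',\mathbf j)$ in \eqref{P}, and $\alpha!\leq k!^2$. So the crowded monomials contribute to the sum in \eqref{s2} at most $\Lambda^{2k}k!^4\sum|B(\mathbf a,\mathbf a')|^2$, summed over their triples.

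The $l$-th factor in \eqref{P} adds to $N$ only if $a_l=a'_l$ or $j_l$ is repeated, and it adds at most $2$. Each of these triples is therefore of one of two kinds.

In the first kind, at least $\vartheta k/8$ of the $j_l$ repeat an earlier value. There are at most $n^k2^k(k/n)^{\vartheta k/8}$ such $\mathbf j$, and $\sum_{\mathbf a,\mathbf a'}|B|^2=|\tilde c|^2$.

In the second kind, $a_l=a'_l$ for at least $\vartheta k/4$ values of $l$. Among them is a set ${\mathcal L}$ of at least $\vartheta k/12$ values, no two adjacent modulo $k$. Expand $|B|^2$ as a sum over $\bi$ and $\bi'$. For $l\notin{\mathcal L}$, summation over $a_l$ and $a'_l$ forces $i_l=i'_l$ and $i_{l+1}=i'_{l+1}$. By the choice of ${\mathcal L}$, this forces $\bi=\bi'$. Hence
\begin{equation}
\sum_{a_l=a'_l\ (l\in{\mathcal L})}|B(\mathbf a,\mathbf a')|^2=\sum_\bi|\tilde c_\bi|^2\prod_{l\in{\mathcal L}}\sum_a|w_{i_l}(a)|^2|w_{i_{l+1}}(a)|^2\leq\mu^{|{\mathcal L}|}|\tilde c|^2 .
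\end{equation}
There are at most $2^k$ sets ${\mathcal L}$, and $\EE_U\mu^m\leq p^2\,\EE|U_{11}|^{2m}\leq p^2m!/p^m$.

The mean contribution of the crowded monomials, divided by $n^k|\tilde c|^2$, is thus at most
\begin{equation}
(2\Lambda^2k^4)^k\Big((k/n)^{\vartheta k/8}+p^2(k/p)^{\vartheta k/12}\Big)\leq\big(Ck^5p^{-\vartheta/24}\big)^k\leq1
\end{equation}
for large $p$. Altogether $\EE_U|\Delta|^2\leq Ck(1+\eta)^{8k}n^k|\tilde c|^2$. The ratios $(\tau+\ep_pt_i)/r_i$ are bounded by a constant less than $1$, so \eqref{key} follows for $\eta$ small enough.

\head{Lemma 3.} Suppose that $\nu<\nu^*(\tau_*)$. There are $b\in\,]b_1,b_2[$, a bounded connected open set $\Omega\subset\CC$ containing $[0,b]$, and a constant $C_0$ with the following property. Let ${\mathcal F}$ be the set of holomorphic functions on $\Omega$ that are bounded by $C_0$ and real on $[0,b]$. Fix any $m$. For each $p$, take a test and a $t\in[0,b_2]^p$ with $t_1,\ldots,t_m\in[0,b]$, the empirical d.f. of $t$ converging weakly to $H$. Then
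\begin{equation}
\inf_{F\in{\mathcal F}}\ \max_{i\leq m}\big|\Phi[i]-F(t_i)\big|\to0 .
\end{equation}

\head{Proof.} Choose $\tau<\tau_*$ with $\nu<\nu^*(\tau)$. As $\kappa\downarrow0$, the continuous functions
\begin{equation}
g_\kappa(u)=\int\frac{(\tau+\ep t)^2}{(t-u)^2+\kappa}\,dH(t)
\end{equation}
increase to a limit which is at least $\nu^*(\tau)$ on $[0,b_1]$. At $0$ this is due to the mass of $H$, and at $b_1$ to monotone convergence as $u\uparrow b_1$. By compactness there are $\kappa>0$, $b\in\,]b_1,b_2[$, and $\varrho\in\,]0,1[$ with $\nu/g_\kappa<\varrho^2$ on $[0,b]$. Let $r>0$ satisfy $2b_2r+r^2\leq\kappa$. Take a finite set of centers $u\in[0,b]$ such that every point of $[0,b]$ is within $r/2$ of one of them. Let $\Omega$ be the union of the open discs $D_u$ of radius $r$ about these centers.

For each center let $\pi^u$ be the probability on $\{1,\ldots,p\}$ proportional to $(\tau+\ep_pt_i)^2/((t_i-u)^2+\kappa)$. Then $\pi^u_i\leq C/p$ and
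\begin{equation}
\sum_i(\pi_i^u)^2\varpi_i\big((t_i-u)^2+\kappa\big)\to\nu/g_\kappa(u).
\end{equation}
So, for large $p$ and all $z\in D_u$,
\begin{equation}\label{contr}
\sum_i(\pi^u_i)^2\varpi_i|z-t_i|^2\leq\varrho^2,\qquad\sum_i(\pi^u_i)^2\varpi_i\leq1/\kappa .
\end{equation}

For a tuple $\bi$ of distinct indices consider Newton's interpolation polynomial
\begin{equation}\label{newton}
L_\bi(z)=\sum_k\Phi[i_1,\ldots,i_k]\prod_{l<k}(z-t_{i_l}).
\end{equation}
It has real coefficients, it does not depend on the order of the indices, and for $i$ not in $\bi$,
\begin{equation}\label{rem}
\Phi[i]-L_\bi(t_i)=\Phi[\bi,i]\prod_l(t_i-t_{i_l}).
\end{equation}
These facts follow from Proposition~1 when the $t_i$ are distinct, and by continuity in general.

Let $K=\lceil(\log p)^2\rceil$. For each center, independently, draw a tuple $\bi^u$ of $K$ independent indices from $\pi^u$. Condition on all the indices drawn being distinct and greater than $m$. This event has probability tending to one, so all conditional probabilities are at most twice the unconditional ones. Put $F_u=\EE L_{\bi^u}$. By Lemma~2 and \eqref{contr}, the mean of the $k$-th term of \eqref{newton} has modulus at most $C\varrho^k$ on $D_u$. Hence $|F_u|\leq C_0$ on $D_u$, with $C_0$ independent of $m$, of $t$, and of the test.

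On $D_u\cap D_{u'}$ the same bound holds for the terms of the concatenation of $\bi^u$ and $\bi^{u'}$, in either order. Both orders give the same polynomial, so $|F_u-F_{u'}|\leq C\varrho^K$ there. Finally, let $i\leq m$ and $t_i\in D_u$. Since $\varpi_i\leq Cp$, Lemma~2 and \eqref{rem} give
\begin{equation}
|\Phi[i]-F_u(t_i)|\leq C\sqrt p\,\varrho^K\to0 .
\end{equation}
By Montel's theorem, every subsequence has a further subsequence along which each $F_u$ converges locally uniformly on $D_u$. The limits agree on the overlaps and define an $F\in{\mathcal F}$. Along that subsequence $\max_{i\leq m}|\Phi[i]-F(t_i)|\to0$, which proves the lemma.

\head{Proof of Theorems 2(ii) and 3(ii).} In both cases $\nu<\nu^*(\tau_*)$. Fix an integer $M$ and let $\eta=1/(4b_1M^2)$. Consider the Hilbert space of square integrable holomorphic functions on $\Omega$, in which ${\mathcal F}$ is bounded. By the identity theorem, evaluations at points of $]b_1,b[$ span a dense subspace of its dual. So the evaluation at any $x\in[0,b_1]$ can be approximated within $\eta$, uniformly on ${\mathcal F}$, by a finite combination of them. Taking real parts makes the coefficients real. As ${\mathcal F}$ is equicontinuous on $[0,b]$, there are finitely many points $x_l\in\,]b_1,b[$ and real step functions $a_l$ such that
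\begin{equation}
\Big|F(x)-\sum_la_l(x)F(x_l)\Big|\leq2\eta\qquad(F\in{\mathcal F},\ 0\leq x\leq b_1).
\end{equation}

Define a \emph{group} of eigenvalues depending on $x\in[0,b_1]$ as follows. One eigenvalue is at $x$ and, for each $l$, $L$ eigenvalues are at $x_l-L^{-1}\int_0^xa_l$. For a large fixed $L$ the latter stay in $]b_1,b[$ and, by equicontinuity,
\begin{equation}\label{path}
\Big|\sum_{i\ \text{in the group}}\frac{dt_i}{dx}\,F(t_i)\Big|\leq3\eta\qquad(F\in{\mathcal F})
\end{equation}
except at finitely many $x$. Moving $x$ from $0$ to $b_1$ raises the rank by one.

Take the normalized eigenvalues of any admissible sequence, and replace a fixed number of them by $M$ groups at $x=0$. Move the groups to $x=b_1$ one after another. This produces admissible spectra $t^{(0)},\ldots,t^{(M)}$ of ranks $q_0,\ldots,q_0+M$. Along the way, $d\Phi/dx=\sum_i(dt_i/dx)\Phi[i]$. Lemma~3 holds for arbitrary sequences of tests and of points on the path. With \eqref{path} it gives $|d\Phi/dx|\leq3\eta+o(1)$, uniformly in both.

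Let $\PP_k$ be the law of the data for the spectrum $t^{(k)}$ and Haar distributed $U$. For large $p$ the total variation distance between $\PP_k$ and $\PP_0$ is then at most $4\eta b_1M=1/M$. For any detector,
\begin{equation}
\sum_{k=0}^M\PP_0\big(|\widehat q-q_0-k|\leq\sqrt M\big)\leq2\sqrt M+1 .
\end{equation}
Hence some $k$ satisfies $\PP_k(|\widehat q-q|\leq\sqrt M)\leq4/\sqrt M$.

Now let $M$ tend to infinity with $p$, so slowly that this bound remains valid and only $o(p)$ eigenvalues are replaced. Let $t$ be the spectrum selected for each $p$, and $\bar t$ its mean. By concentration on the unitary group, with high probability every entry of $U(\diag t)U^*-\bar tI$ has modulus at most $p^{-1/4}$. We can therefore fix, for each $p$, a $U$ with this property for which the conditional probability of $|\widehat q-q|\leq\sqrt M$ is at most $8/\sqrt M$. The sequence $T=\ep_pU(\diag t)U^*$ is diffuse, and along it $|\widehat q-q|\to+\infty$ in probability.

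\end{document}
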